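# Online Pricing When Polluted Offline Data Are Better than Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a decision maker who pools $g$ offline records with her online records, fits a linear demand curve, and always charges the price that looks best. The offline demands are polluted. Earlier work asks when polluted data are worse than no data. We ask whether they can be better than clean data, and show that they can, by a power of the horizon $T$, when the slope of demand is unknown. We find an explicit critical pollution level $\lambda^*/\log g$. Below it, the pollution leaves a lasting price error. Above it, the price suddenly corrects itself after a long plateau, and its error can fall to nearly $g^{-1}$, against $g^{-1/2}$ for clean data. For $g=T^{1/4}$, the regret is $T^{3/4+o(1)}$ with clean data, $T^{1-o(1)}$ just below the critical level, and arbitrarily close in exponent to $T^{1/2}$ just above it. We also show that understating demand by a small constant does no more harm, in order, than understating it by $\Theta(1/\log g)$.

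## 1 INTRODUCTION

Sellers often start pricing with old sales records that no longer describe the market. Wang, Zheng, and Shen call such records polluted. They study linear demand with a known slope, where the optimal policy for clean data is to pool all records and price greedily. They find the pollution level at which this policy does worse than discarding the offline data. In their model, more pollution always means more regret.

In this paper, we keep their policy and their format of pollution, but let the slope be unknown. With clean data, the greedy price then soon stops moving, and the slope is never learned. Pollution gives the price a reason to move. This raises a question: can polluted offline data be better than the clean data they came from?

The answer is yes. Suppose each of the $g$ offline demands is understated by $\lambda/\log g$, and the mean offline price is moderately above the optimal price. There is an explicit constant $\lambda^*$ with the following properties.

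- If $0<\lambda<\lambda^*$, the price error stays at order $1/\log g$.
- If $\lambda>\lambda^*$, it stays at that order until period $g^{1+\lambda^*/\lambda+o(1)}$, and then drops to $g^{-\lambda^*/\lambda+o(1)}$.

Clean data leave an error of order $g^{-1/2}$. Thus every $\lambda\in(\lambda^*,2\lambda^*)$ beats clean data over a long enough horizon.

In Section 2, we introduce the model and derive exact recursions for the greedy policy.

In Section 3, we treat pollution of average size $\mathcal O(1/\log g)$, of either sign and in a general format. We find the critical level and the exact regret exponent on both sides of it.

In Section 4, we let the understatement grow to a constant, and show that its harm has a ceiling.

Section 5 discusses what remains open.

### 1.1 Related Literature

Without offline data, the minimax regret for linear demand has order $\sqrt T$, up to logarithms [Keskin and Zeevi, 2014]. Bu et al. [2020] determine the effect of clean offline data, and show that greedy pricing can be rate optimal when those data are informative enough. For biased offline data, Zhang et al. [2025] give tight bounds for pricing with a known bias bound; see Cheung and Lyu [2024] and Han et al. [2026] for bandits. These papers design exploring policies that limit the cost of bias. We analyze the unmodified greedy policy, whose regret turns out not to be monotone in the bias.

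Incomplete learning by greedy rules is studied by Lai and Robbins [1982], den Boer and Zwart [2014], and Keskin and Zeevi [2018]. Kaji et al. [2026] show that it occurs almost surely for almost every parameter, using the multiplicative dynamics of the gap between the current and the average action. Our Lemma 4 is a quantitative version of that mechanism in the presence of pollution. What is new here is that pollution can overcome the mechanism long enough to improve the final error polynomially, at a sharp threshold.

Baek et al. [2026] derive a differential equation for competing greedy sellers, on horizons proportional to the initial sample. Our effect appears only on horizons that are higher powers of it. The sudden correction resembles bursting in adaptive control [Anderson, 1985]. Inducing exploration by bias is also an old idea, as in cost-biased estimation [Campi and Kumar, 1998], optimistic initialization [Even-Dar and Mansour, 2001], and pseudo-rewards [Kveton et al., 2019]. Those biases are optimistic or are renewed over time. Ours is applied once, is vanishingly small, and in the main case is pessimistic.

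## 2 SETUP

We will use two standard tools. In both, $\epsilon_i$ are independent centered Gaussians with variances at most $\hat\sigma^2$.

1. A nonnegative supermartingale started at 1 ever exceeds $x$ with probability at most $1/x$. In particular, for predictable $|\beta_i|\le\beta$,
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}\beta_i\epsilon_i\Big|\ge x\Big)\le 2e^{-x^2/(2\hat\sigma^2\beta^2n)}.$$
2. [Abbasi-Yadkori et al., 2011, Theorem 1] Let $v_i$ be predictable vectors and $M_n=\sum_{i\le n}v_iv_i^\top$. With probability at least $1-e^{-x}$, for all $n$,
$$\Big\|\sum_{i\le n}\epsilon_iv_i\Big\|^2_{(I+M_n)^{-1}}\le\hat\sigma^2\left[\log\det(I+M_n)+2x\right].$$

The letters $c,C$ denote positive constants that do not depend on $g$ and may change from line to line.

### 2.1 Basic Setting

Record $i$ consists of a price $q_i\in[p_{\min},p_{\max}]$ and a demand
$$D_i=a-bq_i+\xi_i+\epsilon_i .$$
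Both $a>0$ and $b>0$ are unknown, and the optimal price $p^*=a/(2b)$ satisfies $0<p_{\min}<p^*<p_{\max}$.

The first $g$ records are offline. Their prices $q_i$ and pollution terms $\xi_i$ are deterministic. The later records are online and have $\xi_i=0$. The noises are independent centered Gaussians, with variance $\sigma^2>0$ online and $\hat\sigma^2\ge\sigma^2$ offline.

Given $n\ge g$ records, the greedy policy computes the least squares line $f_n(x)=\hat a_n-\hat b_nx$. It then charges $q_{n+1}=p_n$, a maximizer of $xf_n(x)$ on $[p_{\min},p_{\max}]$. Its expected regret over $T$ online periods is
$$R=b\,\mathbb E\sum_{n=g}^{g+T-1}(p_n-p^*)^2 .$$

We let $T\to\infty$ with $g=T^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$, and write $L=\log g$. The policy does not use $T$, so we may follow it up to $N=g^2+g+T$ records. We assume that
$$\frac1g\sum_{i\le g}(q_i-p^*)=\Delta+\mathcal O(1/L),\qquad \frac1g\sum_{i\le g}(q_i-p^*)^2=V+\mathcal O(1/L),$$
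for constants with $V>\Delta^2$.

### 2.2 Offline Data Pollution

The total pollution level is $h=\sum_i\xi_i$, and the average level is $\delta=h/g$. Least squares sees only one other feature of the pollution, its center $\mu$. We assume
$$\sum_i\xi_iq_i=h\mu,\qquad \mu=p^*+\omega+\mathcal O(1/L),\qquad \omega\neq0 .$$
The format of Wang, Zheng, and Shen is the *uniform shift* $\xi_i=\delta$, for which $\omega=\Delta$. Clean data have $\xi_i=0$, and any $\omega$ can be used.

### 2.3 Greedy Policy

Let $m_n$ be the mean of $q_1,\dots,q_n$, and define
$$S_n=\sum_{i\le n}(q_i-m_n)^2,\qquad W_n=\sum_{i\le n}\epsilon_i,\qquad U_n=\sum_{i\le n}(q_i-m_n)\epsilon_i,$$
$$y_n=n(p_n-m_n),\qquad G_n=S_n+(2p_n-m_n)y_n,\qquad J_n=S_n+(\mu-m_n)y_n .$$
The dispersion $S_n$ is nondecreasing, and $cg\le S_n\le Cn$. Also put
$$e_n=a-bp_n-f_n(p_n),\qquad r_n=e_n+\epsilon_{n+1},\qquad d_n=p_{n+1}-p_n .$$

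**Lemma 1.** *Suppose $\hat b_k>0$ and $p_k=\hat a_k/(2\hat b_k)$ for $k=n,n+1$. Then*
$$2b(p_n-p^*)=\frac{h+W_n}{n}+(2p_n-m_n)\frac{h(\mu-m_n)+U_n}{S_n},\tag{1}$$
$$e_n=-\frac{hJ_n+y_nU_n}{nS_n}-\frac{W_n}{n},\tag{2}$$
$$S_{n+1}-S_n=\frac{y_n^2}{n(n+1)},\qquad \hat b_{n+1}-\hat b_n=-\frac{y_nr_n}{(n+1)S_{n+1}},\tag{3}$$
$$y_{n+1}-y_n=(n+1)d_n=\frac{G_nr_n}{2\hat b_{n+1}S_{n+1}},\tag{4}$$
$$G_{n+1}=(1+\rho_n)G_n,\qquad \rho_n=\frac{p_n+3y_n/(n+1)+2d_n}{2\hat b_{n+1}S_{n+1}}\,r_n .\tag{5}$$

*Proof.* The least squares formulas give
$$f_n(x)=a-bx+\frac{h+W_n}{n}+(x-m_n)\frac{h(\mu-m_n)+U_n}{S_n}.\tag{6}$$
Since $f_n(2p_n)=0$, taking $x=2p_n$ gives (1). Taking $x=p_n$ gives (2). The first part of (3) is the usual update of a sum of squares.

If the new demand were $f_n(p_n)$, the fit would not change. By linearity,
$$f_{n+1}(x)-f_n(x)=r_n\left[\frac1{n+1}+\frac{(x-m_{n+1})(p_n-m_{n+1})}{S_{n+1}}\right]=r_n\frac{\sum_{i\le n}(q_i-x)(q_i-p_n)}{(n+1)S_{n+1}} .$$
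Comparing slopes gives the second part of (3).

Next, $G_n=\sum_{i\le n}(q_i-2p_n)(q_i-p_n)$ and $f_{n+1}(2p_n)=2\hat b_{n+1}d_n$. Taking $x=2p_n$ gives the second equality of (4). The first follows from $y_n=\sum_{i\le n+1}(p_n-q_i)$.

Finally, expanding the quadratic $p\mapsto\sum_{i\le n+1}(q_i-2p)(q_i-p)$ around $p_n$ gives
$$G_{n+1}=G_n+d_n[(n+1)(p_n+2d_n)+3y_n].$$
Together with (4), this is (5). □

Let $\mathcal E$ be the event that
$$|\epsilon_n|\le L,\qquad |W_n|\le L\sqrt n,\qquad |U_n|\le L\sqrt{S_n}\qquad\text{for all } g\le n\le N+1 .$$

**Lemma 2.** *For large $g$, $\mathbb P(\mathcal E^c)\le e^{-cL^2}$. If $|\delta|$ is below a small constant, then on $\mathcal E$, for all $g\le n\le N$, Lemma 1 applies and*
$$|p_n-p^*|+|\hat b_n-b|+|e_n|\le C\left(\frac{|h|}{S_n}+\frac{L}{\sqrt{S_n}}\right),\tag{7}$$
$$\rho_n=\alpha_nr_n+\mathcal O\left(\frac{|G_n|+|y_n|}{n}\cdot\frac{r_n^2}{S_n^2}\right),\qquad \alpha_n:=\frac{p_n+3y_n/(n+1)}{2\hat b_nS_{n+1}} .\tag{8}$$

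*Proof.* Use the second tool with $v_i=(1,q_i)$ and $x=L^2/(8\hat\sigma^2)$. For large $g$ we have $M_n\succeq I$, so $M_n^{-1}\preceq2(I+M_n)^{-1}$. Therefore
$$\frac{W_n^2}{n}+\frac{U_n^2}{S_n}=\Big\|\sum_{i\le n}\epsilon_iv_i\Big\|^2_{M_n^{-1}}\le \frac{L^2}2+\mathcal O(L).$$
A union bound handles $|\epsilon_n|$.

By (6) and $S_n\le Cn$, the errors of both fitted coefficients are bounded by the right side of (7). This is $\mathcal O(|\delta|)+o(1)$, so the slope estimate is positive, the greedy price is interior, and (7) holds. Equation (8) follows from (3)–(5). □

By (3), both $S_{n+1}$ and $\alpha_n$ are known after $n$ records. Whenever we apply a martingale inequality, we set the coefficients to zero from the first time their stated bound fails. This changes nothing on the event under study.

## 3 CASES WHEN THE AVERAGE POLLUTION LEVEL VANISHES

In this section we assume
$$\delta\log g\to-\lambda\in\mathbb R ,$$
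so $\lambda>0$ means that demand is understated.

The critical level comes from the Riccati equation
$$Y'=\frac{(V+p^*Y)(V+\omega Y)}{2bV^2},\qquad Y(0)=-\Delta .\tag{9}$$
Its solution is bounded on $\mathbb R$ unless $-\Delta$ lies outside the closed interval spanned by the two roots, that is, unless
$$\omega(V-\omega\Delta)(V-p^*\Delta)>0 .\tag{10}$$
Under (10), the solution explodes at exactly one time, which may be positive or negative. Separating variables shows that this time is
$$\boxed{\lambda^*=\frac{2bV}{p^*-\omega}\log\frac{p^*(V-\omega\Delta)}{\omega(V-p^*\Delta)}}$$
with the value at $\omega=p^*$ defined by continuity. For a uniform shift, (10) reads $0<\Delta<V/p^*$, and then $\lambda^*>0$.

Set $\kappa=\lambda^*/\lambda$ if (10) holds and $\lambda\lambda^*>0$, and set $\kappa=\infty$ otherwise. The pollution is above the critical level when $\kappa<1$.

We first record some consequences of Lemma 2. On $\mathcal E$, every online price is within $C/L$ of $p^*$. Hence
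$$|y_n|+n|m_n-p^*|\le C(g+n/L),\qquad S_n\le C(g+n/L^2).\tag{11}$$
Let $n_a=\lceil g\sqrt L\rceil$ and $n_b=\lfloor g^2/L^4\rfloor$. The same bound on the online prices gives
$$y_{n_a}=-g\Delta+\mathcal O(g/\sqrt L),\qquad S_{n_a}=gV+\mathcal O(g/\sqrt L).\tag{12}$$
For $n\ge n_a$, equations (1) and (11) give
$$p_n-p^*=\frac{hp^*\omega}{2bS_n}\left[1+\mathcal O(L^{-1/2})\right]+\mathcal O\left(\frac L{\sqrt{S_n}}\right).\tag{13}$$
It remains to find how large $S_n$ becomes.

**Lemma 3.** *Outside an event of probability at most $e^{-cL^2}$, the following hold for large $g$.*

*(a) For each fixed $u<\kappa$ and all $n_a\le n\le g^{1+u}\wedge n_b$, we have $y_n=\mathcal O(g)$ and $S_n=gV+\mathcal O(g/\sqrt L)$. The constants may depend on $u$.*

*(b) If $\kappa<1$, there are deterministic $n_1$ and $\underline S$, both of the form $g^{1+\kappa+o(1)}$, with $S_{n_1}\ge\underline S$.*

*Proof.* Work on $\mathcal E$. Let $\tau$ be the first $n\ge n_a$ with $S_n\ge gV(1+L^{-1/4})$. Put $Y_n=y_n/g$ and $\varphi_n=\arctan Y_n$.

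For $n_a\le n<\tau\wedge n_b$, both $S_n$ and $S_{n+1}$ equal $gV(1+o(1))$, and
$$G_n/g=V+p^*Y_n+o(1+|Y_n|),\qquad J_n/g=V+\omega Y_n+o(1+|Y_n|).$$
All error terms in this proof have deterministic bounds that are uniform in $n$.

By (3) and (4), $|\hat b_{n+1}-\hat b_n|\le CL/g$ and $|Y_{n+1}-Y_n|\le C(1+|Y_n|)L/g$. Taylor's formula therefore gives
$$\varphi_{n+1}-\varphi_n=\beta_nr_n+\mathcal O(L^2/g^2),\qquad \beta_n=\frac{G_n}{2\hat b_nS_{n+1}\,g(1+Y_n^2)},$$
where $|\beta_n|\le C/[g(1+|Y_n|)]$. Substituting (2), we obtain
$$\varphi_{n+1}-\varphi_n=\frac{\lambda F(\varphi_n)+o(1)}{nL}+\beta_n\epsilon_{n+1}+\mathcal O\left(\frac{L}{g\sqrt n}+\frac{L}{n\sqrt g}+\frac{L^2}{g^2}\right),$$
with
$$F(\varphi)=\frac{(V\cos\varphi+p^*\sin\varphi)(V\cos\varphi+\omega\sin\varphi)}{2bV^2}.$$

The $\mathcal O$ terms sum to $o(1)$ over $n\le n_b$. By the first tool, all partial sums of $\beta_n\epsilon_{n+1}$ are at most $1/L$ in absolute value, except with probability $2e^{-cL^2}$.

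The function $F$ is bounded and Lipschitz, and $\sum_{g\le n\le n_b}1/(nL)\le1$. So Gronwall's inequality and (12) give
$$\varphi_n=\psi\left(\frac{\lambda\log(n/g)}{L}\right)+o(1)\qquad\text{for } n_a\le n\le\tau\wedge n_b,\tag{14}$$
where $\psi'=F(\psi)$ and $\psi(0)=\arctan(-\Delta)$.

The function $\tan\psi$ solves (9) until it explodes. Hence $|\psi(\lambda u)|<\pi/2$ for $0\le u<\kappa$. Since $\psi$ is monotone and $F(\pm\pi/2)\ne0$, we also have $|\psi(\lambda u)|>\pi/2$ for $u>\kappa$.

(a) By (14), $Y_n$ is bounded for $n_a\le n\le\tau\wedge g^{1+u}\wedge n_b$. For these $n$, equation (3) gives $S_n-S_{n_a}\le Cg^2/n_a=\mathcal O(g/\sqrt L)$. By (12), none of them equals $\tau$. This proves (a).

(b) Fix a small $\eta>0$ and let $n_\pm=\lceil g^{1+\kappa\pm\eta}\rceil$. Since $|\varphi_n|<\pi/2$ always, (14) forces $\tau\le n_+$.

Let $z=|\delta p^*\omega|/(2bV)$, which has order $1/L$. By (13) and part (a),
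$$|p_n-p^*|=z\,[1+\mathcal O(L^{-1/2})]\qquad\text{for } n_a\le n\le n_- .$$
By (13) and the definition of $\tau$,
$$|p_n-p^*|\le z\,\frac{1+\mathcal O(L^{-1/2})}{1+L^{-1/4}}\qquad\text{for } n\ge n_+ .$$
Thus the first $2n_+$ records contain $\lfloor n_-/2\rfloor$ disjoint pairs whose prices differ by at least $cL^{-5/4}$. A pair $q,q'$ contributes at least $(q-q')^2/2$ to the dispersion, so $S_{2n_+}\ge cn_-L^{-5/2}$. The exceptional event does not depend on $\eta$. Letting $\eta\to0$ slowly proves (b). □

The next lemma shows that the noise stops any further growth of the dispersion. In particular, when $1<\kappa<\infty$, the explosion predicted by (9) does not take place.

**Lemma 4.** *With probability $1-o(1)$, the following hold.*

*(a) If $\kappa>1$, then $|y_n|\le Cg\sqrt L$ and $S_n=gV+o(g)$ for all $n_b\le n\le N$.*

*(b) If $\kappa<1$, then $S_N\le g^{1+\kappa+o(1)}$.*

*Proof.* We treat both cases together, on $\mathcal E$ and the event of Lemma 3. In case (a), put $n_0=n_b$, $\Gamma=g\sqrt L$, and $\underline S=gV/2$. In case (b), put $n_0=n_1$ and $\Gamma=n_1/\sqrt L$, and take $\underline S$ from Lemma 3. By Lemma 3 and (11),
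$$\underline S\le S_{n_0},\qquad |G_{n_0}|+S_{n_0}\le C\Gamma/\sqrt L,\qquad \Gamma=o(n_0),\qquad \Gamma^2=o(\underline S\,n_b).\tag{15}$$
Let $\nu$ be the first $n\in[n_0,N]$ with $|G_n|>\Gamma$, and let $\nu=N+1$ if there is none.

*Step 1: the dispersion before $\nu$.* For $n_0\le n<\nu$, the definition of $G_n$ gives $|y_n|\le C(\Gamma+S_n)$. By (3),
$$\frac1{\Gamma+S_n}-\frac1{\Gamma+S_{n+1}}\le\frac C{n^2}.$$
Summing and using $\Gamma=o(n_0)$ gives the first two bounds below. The third then follows from (3) and (15):
$$S_n\le\Gamma,\qquad |y_n|\le C\Gamma,\qquad S_n-S_{n_b}\le C\Gamma^2/n_b=o(\underline S)\ \text{ if } n\ge n_b .\tag{16}$$
So it suffices to prove that $\nu=N+1$ with probability $1-o(1)$.

*Step 2: a supermartingale.* For $n\ge n_a$, (11) gives $(|G_n|+|y_n|)/n=o(1)$ and $c/S_n\le\alpha_n\le C/S_n$. Also $|r_n|\le2L$. By (8), for large $g$,
$$\log(1+\rho_n)\le\alpha_nr_n-0.4\,\alpha_n^2r_n^2\le\alpha_n\epsilon_{n+1}-0.4\,\alpha_n^2\epsilon_{n+1}^2+2\alpha_n|e_n| .$$
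If $X\sim\mathcal N(0,v)$ with $v\le1/2$, then
$$\mathbb E\,e^{(X-0.4X^2)/2}=(1+0.4v)^{-1/2}\exp\frac{v}{8(1+0.4v)}\le e^{-0.05v}.$$
By the first tool, the partial sums of $\alpha_k\epsilon_{k+1}-0.4\alpha_k^2\epsilon_{k+1}^2+0.1\sigma^2\alpha_k^2$ are therefore bounded above by $\mathcal O_{\mathbb P}(1)$. By (5), simultaneously for all $n_0\le n\le N$,
$$|G_n|\le|G_{n_0}|\exp\left\{\mathcal O_{\mathbb P}(1)+\sum_{k=n_0}^{n-1}\left(\frac{C|e_k|}{S_k}-\frac{2c}{S_k^2}\right)\right\}.\tag{17}$$

*Step 3: the drift.* Let $\tilde W_k=W_k-W_{k\wedge n_b}$. We have $|h|\le Cg/L$ and $|W_{k\wedge n_b}|\le g/L$. So for $n_0\le k<\nu$, (2) and (16) give
$$|e_k|\le\frac{A+|\tilde W_k|}{k},\qquad A=C\Gamma\left(\frac{g}{L\underline S}+\frac{L}{\sqrt{\underline S}}\right).$$
We bound the sum in (17) in two parts.

The term $CA/(kS_k)-c/S_k^2$ is positive only if $k\le C'A\Gamma$. These terms therefore sum to at most
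$$\frac{CA}{\underline S}\left[1+\log_+\frac{A\Gamma}{n_0}\right].$$
This is $\mathcal O(L^{-1/2}\log L)$ in case (a), and at most $g^{-\kappa+o(1)}$ in case (b).

The term $C|\tilde W_k|/(kS_k)-c/S_k^2$ is positive only if $k>n_b$. For such $k$, (16) gives $\bar S\le S_k\le2\bar S$, where $\bar S=S_{n_b}$. Conditionally on the first $n_b$ records, $\tilde W_k$ is centered Gaussian with variance at most $\sigma^2k$. Using $(x-t)_+\le x\wedge(x^4/t^3)$ for $x,t>0$, we get
$$\mathbb E\left[\sum_{k>n_b}\left(\frac{C|\tilde W_k|}{k\bar S}-\frac{c}{4\bar S^2}\right)_+\,\Big|\,\bar S\right]\le\sum_{k\le\bar S^2}\frac{C}{\sqrt k\,\bar S}+\sum_{k>\bar S^2}\frac{C\bar S^2}{k^2}\le C .$$

Thus the exponent in (17) is at most $\mathcal O_{\mathbb P}(1)$, uniformly in $n\le\nu\wedge N$. By (15), the event $\nu\le N$ requires it to exceed $\frac12\log L-C$. This has probability $o(1)$. □

We can now state the main result.

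**Proposition 1.** *Assume $\delta\log g\to-\lambda$.*

*(i) If $\kappa>1$, which includes clean data, then uniformly in $gL^3\le n\le N$,*
$$p_n-p^*=\frac{p^*}{2bV}\left(\omega\delta+\frac Z{\sqrt g}\right)+o_{\mathbb P}\left(|\delta|+g^{-1/2}\right),$$
*where $Z=g^{-1/2}\sum_{i\le g}(q_i-p^*)\epsilon_i$. The regret is*
$$R=T^{1+o(1)}\left(\delta^2+1/g\right).$$
*If moreover $\lambda\neq0$, then $R=\Theta(T/\log^2g)$.*

*(ii) If $\kappa<1$, fix $u\in(0,\kappa)$. With probability $1-o(1)$,*
$$p_n-p^*=(1+o(1))\frac{p^*\omega\delta}{2bV}\qquad\text{for } gL^3\le n\le g^{1+u},$$
$$|p_n-p^*|=g^{-\kappa+o(1)}\qquad\text{for } n_1\le n\le N,$$
*where $n_1=g^{1+\kappa+o(1)}$. The regret is*
$$R=T^{o(1)}\left[(T\wedge g^{1+\kappa})+Tg^{-2\kappa}\right].$$

*Proof.* (i) By Lemmas 3 and 4, with probability $1-o(1)$, all $n_a\le n\le N$ satisfy $S_n=gV+o(g)$ and $|y_n|\le\bar y_n$. Here $\bar y_n=Cg$ for $n\le n_b$, and $\bar y_n=Cg\sqrt L$ afterwards.

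We next estimate $U_n$. Since online prices are within $C/L$ of $p^*$, and by (11),
$$U_{n_a}=\sqrt g\,Z+\sum_{g<i\le n_a}(q_i-p^*)\epsilon_i-(m_{n_a}-p^*)W_{n_a}=\sqrt g\,Z+\mathcal O_{\mathbb P}\left(\sqrt{n_a/L}\right).$$
The later increments are
$$U_{n+1}-U_n=\frac{y_n}{n+1}\left(\epsilon_{n+1}-\frac{W_n}{n}\right).$$
Their martingale part has total variance at most $C\sum_{n\ge n_a}\bar y_n^2/n^2=o(g)$. The other part has expected absolute sum at most $C\sum_{n\ge n_a}\bar y_nn^{-3/2}=o(\sqrt g)$. By Doob's and Markov's inequalities, $U_n=\sqrt g\,Z+o_{\mathbb P}(\sqrt g)$ uniformly in $n_a\le n\le N$.

For $n\ge gL^3$, we also have $W_n/n=o(g^{-1/2})$ and $h/n=o(|\delta|)$. The price formula now follows from (1).

The variable $Z$ is centered Gaussian with variance tending to $\hat\sigma^2V$. With probability bounded away from zero, $|Z|\ge1$ and $Z\omega\delta\ge0$. Hence $R\ge cT(\delta^2+1/g)$. Conversely, Lemma 2 gives
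$$R\le CT(\delta^2+L^2/g)+CTe^{-cL^2}.$$
These two bounds prove both regret statements.

(ii) The first price formula follows from (13) and Lemma 3(a). For $n\ge n_1$, Lemmas 3(b) and 4(b) give $S_n=g^{1+\kappa+o(1)}$. The two terms in (13) then have sizes $g^{-\kappa+o(1)}$ and at most $g^{-(1+\kappa)/2+o(1)}$. The first dominates because $\kappa<1$.

Summing the squared errors and letting $u\uparrow\kappa$ gives the lower bound on $R$. When $T<2n_1$, only the first formula is needed. The upper bound follows from (7) and Lemma 3(b), whose exceptional event contributes at most $CTe^{-cL^2}=o(1)$. □

**Proposition 2.** *Assume $\delta\log g\to-\lambda$ and $\kappa\ne1$. The regret exponent is strictly smaller with polluted data than with clean data if and only if*
$$\frac12<\kappa<1\wedge\left(\frac1\gamma-2\right).$$
*This range is nonempty exactly when $\gamma<2/5$. Over this range, the infimum of the exponent is $\frac{1+2\gamma}3\vee(1-2\gamma)$, whereas clean data give $1-\gamma$.*

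*Proof.* By Proposition 1(i), the exponent is $1-\gamma$ for clean data, and at least $1-\gamma$ whenever $\kappa>1$. For $\kappa<1$, it is
$$[1\wedge\gamma(1+\kappa)]\vee(1-2\gamma\kappa).$$
This is below $1-\gamma$ exactly in the stated range. The infimum is approached at $\kappa=1\wedge\frac{1-\gamma}{3\gamma}$. □

For example, take $a=2$, $b=1$, and $g=T^{1/4}$. Let half of the offline prices be $0.6$ and half be $1.6$, and apply a uniform shift. Then $\Delta=\omega=0.1$, $V=0.26$, and $\lambda^*\approx1.588$. The formulas give the following limits.

| $\delta\log g$ | $+2$ | $0$ (clean) | $-1.5$ | $-1.6$ | $-2$ | $-4$ |
|---|---|---|---|---|---|---|
| $\lim\log R/\log T$ | $1$ | $0.75$ | $1$ | $0.504$ | $0.603$ | $0.801$ |

Since $\lambda^*$ is continuous in $(a,b)$, the same offline prices and the same shift beat clean data on an open set of demand curves. A decision maker can also produce the effect on purpose.

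**Proposition 3.** *Suppose the offline data are clean and $V\ne p^*\Delta$. Fix $\kappa\in(0,1)$. Without knowing $a$ or $b$, the decision maker can alter two offline demands so that the greedy policy has the regret in Proposition 1(ii).*

*Proof.* Let $\omega=\operatorname{sign}(V-p^*\Delta)\sqrt{V-\Delta^2}$. Since $V\ge2|\omega\Delta|$, condition (10) holds.

On $\mathcal E$, the clean offline fit gives plug-in estimates of $b,p^*,\Delta,V,\omega$, and $\lambda^*$, all with error $\mathcal O(1/L)$. Mark these estimates with a tilde. Choose two records with different prices, and alter their demands so that
$$h=-\frac{g\tilde\lambda^*}{\kappa L},\qquad \mu=\tilde p^*+\tilde\omega .$$
If the estimates are undefined, make no change.

Now $h$ and $\mu$ are random. However, they are known before the first online period, and they satisfy the assumptions of this section uniformly on $\mathcal E$. The proofs of Lemmas 1–4 and Proposition 1(ii) use nothing else about them. □

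## 4 CASES WHEN THE AVERAGE POLLUTION LEVEL CAN BE CONSTANT

In this section we assume
$$\omega>0,\qquad V>p^*\Delta,\qquad V>\omega\Delta ,$$
so that $\lambda^*>0$. For a uniform shift, this is again the condition $0<\Delta<V/p^*$.

On the plateau, the price error is proportional to $\delta$. One might therefore expect a constant understatement to cause linear regret. It does not.

**Proposition 4.** *There is a constant $\delta_0>0$ such that, for given offline prices and pollution center,*
$$\sup_{-\delta_0\le\delta\le0}R=\Theta\left(\frac T{\log^2g}\right).$$
*This order is already attained by $\delta=-\lambda^*/(2\log g)$.*

*Proof.* The lower bound and the last sentence follow from Proposition 1(i).

For the upper bound, let $\zeta>0$ be a small constant. Put $\delta_0=\zeta^2$, $n_0=\lceil g/\zeta\rceil$, and $H=-h\ge0$. The constants below do not depend on $\zeta$ or $\delta$, and $g$ is large in terms of $\zeta$.

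On $\mathcal E$, (7) puts every online price within $C\zeta^2$ of $p^*$. Hence
$$y_{n_0}/g=-\Delta+\mathcal O(\zeta),\qquad S_{n_0}/g=V+\mathcal O(\zeta),$$
and for $n\ge n_0$,
$$|m_n-p^*|+\frac{|y_n|}n+\frac{S_n}n\le C\zeta,\qquad \frac c{S_n}\le\alpha_n\le\frac C{S_n}.$$
Let $X_n=G_n/S_n$ and $x_0=1\wedge(1-p^*\Delta/V)>0$. Then $X_{n_0}\ge x_0-C\zeta>0$.

*Step 1: removing the noise.* By (2) and (8),
$$\log(1+\rho_k)=\theta_k+\alpha_k\epsilon_{k+1}+\mathcal O(Lg^{-3/2}),\qquad \theta_k=\frac{\alpha_kHJ_k}{kS_k}.$$
By the first tool, the noise and error terms have partial sums $o(1)$ over $k\le g^{5/4}$, except with probability $e^{-cL^2}$. Outside that event, uniformly in $n_0\le n\le g^{5/4}$,
$$G_n=(1+o(1))\hat G_n,\qquad \hat G_n=G_{n_0}\exp\sum_{k=n_0}^{n-1}\theta_k>0 .\tag{18}$$

*Step 2: $X_n$ stays away from zero.* By definition,
$$\frac{J_n}{S_n}=1+(X_n-1)\frac{\mu-m_n}{2p_n-m_n}=1+(X_n-1)\left[\frac\omega{p^*}+\mathcal O(\zeta)\right].$$
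Also $1+(x_0-1)\omega/p^*=1\wedge(1-\omega\Delta/V)>0$. So we can fix $x_1\in(0,x_0)$ such that, for all small $\zeta$,
$$X_n\ge x_1\quad\text{implies}\quad J_n\ge cG_n .\tag{19}$$

We prove by induction that $X_n\ge x_1$ for $n_0\le n\le g^{5/4}$. Suppose this holds at all times before some $n>n_0$. By (19), $\hat G$ is nondecreasing up to time $n$.

If $y_n\ge0$, then $X_n\ge1$. Otherwise, let $k$ be the last time in $[n_0,n)$ with $y_k\ge0$, or $k=n_0$ if there is none. In either case $X_k\ge x_0-C\zeta$.

For $k<j<n$, we have $y_j<0<G_j$, so $|y_j|\le CS_j$. By (3), $1/S_j-1/S_{j+1}\le C/j^2$. Since $S_{k+1}\le S_k+C$ and $S_k\le C\zeta k$, summing gives $S_k/S_n\ge1-C\zeta$. With (18), this yields
$$X_n\ge(1-C\zeta)X_k\ge x_1$$
for small $\zeta$, which completes the induction.

*Step 3: growth of the dispersion.* By (18) and (19), $\theta_k\ge cH\hat G_k/(kS_k^2)$. Also $\theta_k\le C/g\le1$. Therefore
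$$\frac1{\hat G_k}-\frac1{\hat G_{k+1}}=\frac{1-e^{-\theta_k}}{\hat G_k}\ge\frac{cH}{kS_k^2}.$$
For $k<n$, Step 2 gives $S_k\le S_n\wedge C\hat G_k$. Multiplying by $S_k^2$ and summing,
$$cH\log\frac n{n_0}\le\sum_{k=n_0}^{n-1}\int_{\hat G_k}^{\hat G_{k+1}}\frac{(S_n\wedge Cx)^2}{x^2}\,\mathrm dx\le\int_0^\infty\frac{(S_n\wedge Cx)^2}{x^2}\,\mathrm dx=2CS_n .$$

Fix $\eta\in(0,1/4)$ with $\gamma(1+\eta)<1$, and take $n=\lceil g^{1+\eta}\rceil$. Then $H/S_n\le C/L$, with $C$ now depending on $\eta$. Since the dispersion is nondecreasing, (7) puts every later price within $C/L$ of $p^*$. Hence
$$R\le Cg^{1+\eta}+CT/L^2+CTe^{-cL^2}=\mathcal O(T/L^2).$$
□

Overstated demand has no such ceiling. For $\delta=\ell/\log g$ with $\ell>0$, Proposition 1(i) gives $R\ge c\ell^2T/\log^2g$ for large $g$, with $c$ independent of $\ell$.

## 5 Discussion

When the slope is unknown, pollution changes both the estimates and the data collected later. The outcome is decided by a race. Pollution pushes the price away from its running mean, and needs about $g^{1+\kappa}$ periods to create new dispersion. Noise freezes the price after about $g^2$ periods. The critical level is the point where these times agree, which is why it does not depend on the noise variance. If pollution wins, the long plateau at a wrong price serves as a large price experiment.

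With a known slope, all formats of pollution with the same total are equivalent. Here the center also matters. A polluter who can only understate demand by at most $\delta_0$ faces an unusual problem in the setting of Section 4. A vanishing amount already does the most harm in order, and a little more may help the seller.

The comparison with clean data concerns the greedy policy only, since pollution adds no information. Our results are asymptotic, and the error terms decay only as powers of $\log g$.

We have not treated the boundary cases $\kappa=1$ and $\omega=0$. For a constant understatement, we have only an upper bound on the regret. A formal calculation suggests that plateaus and corrections then repeat, with each plateau exponentially longer than the last, so that the regret exponent oscillates as $g$ grows. We leave this as a conjecture.

## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

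Brian D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 21(3), 1985.

Jackie Baek, Vivek F. Farias, and Farrell Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. *arXiv:2605.16064*, 2026.

Jinzhi Bu, David Simchi-Levi, and Yunzong Xu. Online pricing with offline data: Phase transition and inverse square law. In *International Conference on Machine Learning*, 2020. Full version: *arXiv:1910.08693*.

Marco C. Campi and P. R. Kumar. Adaptive linear quadratic Gaussian control: The cost-biased approach revisited. *SIAM Journal on Control and Optimization*, 36(6):1890–1907, 1998.

Wang Chi Cheung and Lixing Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. In *International Conference on Machine Learning*, 2024.

Arnoud V. den Boer and Bert Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3):770–783, 2014.

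Eyal Even-Dar and Yishay Mansour. Convergence of optimistic and incremental Q-learning. In *Advances in Neural Information Processing Systems*, 2001.

Zean Han, Ruihan Lin, Zezhen Ding, and Jiheng Zhang. Direction-aware offline-to-online learning in linear contextual bandits. *arXiv:2604.24016*, 2026.

Tetsuya Kaji, Michihiro Kandori, and Yuichi Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. *arXiv:2611.39027*, 2026. See also the companion Part I.

N. Bora Keskin and Assaf Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

N. Bora Keskin and Assaf Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4):1136–1167, 2018.

Branislav Kveton, Csaba Szepesvári, Sharan Vaswani, Zheng Wen, Mohammad Ghavamzadeh, and Tor Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In *International Conference on Machine Learning*, 2019.

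Tze Leung Lai and Herbert Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1):50–73, 1982.

Yue Wang, Zeyu Zheng, and Zuo-Jun Max Shen. Online pricing with polluted offline data. Working paper.

Yixuan Zhang, Ruihao Zhu, and Qiaomin Xie. Contextual online pricing with (biased) offline data. *arXiv:2507.02762*, 2025.
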